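# Bayes-Optimal Pure Exploration Is Instance-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each sample costs $c$ and a wrong answer incurs a loss, a Bellman equation gives the Bayes-optimal way to sample, stop and answer in a bandit. We determine the frequentist performance of this policy as $c\to0$. At every parameter interior to the region of some answer, it takes $(1+o(1))T^*\log(1/c)$ samples, where $T^*$ is the information-theoretic characteristic time. Its sampling proportions approach the optimal ones, and it errs with probability $o(c)$. The results cover exponential-family arms with linear structure, correlated priors, and questions with several correct answers. For normal arms and a unique correct answer, the optimal policy under a Bayesian error constraint $\delta$ takes $(2+o(1))T^*\log(1/\delta)$ samples.

**Index Terms:** pure exploration, best-arm identification, Bayes-optimal policy, sequential design, instance optimality.

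## I. Introduction

This paper studies pure exploration, in which a learner samples finitely many arms adaptively, decides when to stop, and answers a question about their unknown distributions. The standard question is which arm has the largest mean. Given a prior, a loss and a cost $c$ per sample, dynamic programming defines an exactly optimal policy. This policy is the reference point for simulation selection (Chick and Frazier, 2012) and for rational metareasoning (Hay et al., 2012). Exploration strategies trained on a distribution of tasks pursue a similar Bayesian objective (A. Russo et al., 2025). We ask how the policy performs at a fixed parameter.

Earlier work follows two lines. The first constructs procedures that attain an instance-dependent lower bound. Chernoff (1959) did so for finitely many hypotheses, and Albert (1961) and Kiefer and Sacks (1963) treated infinite parameter sets. For bandits, see Garivier and Kaufmann (2016), Degenne and Koolen (2019), Jedra and Proutiere (2020), and the Bayesian top-two rules of D. Russo (2020). The second line estimates the optimal performance averaged over the prior (Naghshvar and Javidi, 2013; Atsidakou et al., 2022; Jang et al., 2024; arXiv:2612.24843).

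Less is known about the exact Bayes policy. With a single arm, its stopping region is understood asymptotically (Schwarz, 1962; Lai, 1988). With two normal arms in continuous time, its allocation is explicit (Fudenberg et al., 2018; Liang et al., 2022). For cumulative regret, Lattimore (2016) proved order-optimality with two normal arms. For best-arm identification with a fixed budget, the answer is negative: Komiyama (2022) showed that the simple regret of the Bayes policy fails to decay exponentially at some parameters. We know of no pointwise sample-complexity guarantee for the Bayes policy with optional stopping, a continuous prior, and three or more arms.

Estimates of the Bayes risk do not settle the question. Write $L=\log(1/c)$. A run of $O(L)$ samples can resolve a $d$-dimensional parameter to accuracy $L^{-1/2}$, and a ball of that radius has prior mass of order $L^{-d/2}$. A policy could therefore be very wasteful on such a ball while barely changing its average cost.

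We prove that the exact policy has no such exceptional parameters. At every $\theta^*$ interior to the region of some answer, every Bayes-optimal policy satisfies
$$
\mathbb E_{\theta^*}[\tau]=T^*(\theta^*)L+O\big(L^{1-1/(d+5)}\big),\qquad
\mathbb P_{\theta^*}(\text{error})\le c\,e^{-\kappa\sqrt L}
$$
for small $c$, where $\tau$ is the sample size and $\kappa>0$ is a constant. Its frequentist risk is therefore optimal, including the leading constant.

The proof does not solve the Bellman equation. Since the policy is optimal after every history, inserting an extra test never helps it. This bounds the expected number of samples it will waste after any typical history. Iterating that bound gives an exponential tail, which is strong enough to survive the change of measure from the prior to a single parameter.

Section II sets up the model, and Section III develops the two steps just described. Section IV proves the main results. Section V treats a Bayesian error constraint, Section VI gives examples, and Section VII concludes.

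## II. Problem Formulation

There are $k$ arms, with known vectors $x_1,\dots,x_k$ that span $\mathbb R^d$. Given $\theta\in\mathbb R^d$, samples are independent, and those of arm $a$ have density
$$
\exp\{y\langle x_a,\theta\rangle-b_a(\langle x_a,\theta\rangle)\}
$$
with respect to a nondegenerate probability measure on $\mathbb R$. We assume that $b_a$ is finite on $\mathbb R$, so it is smooth and $b_a''>0$. The mean is $\mu_a(\theta)=b_a'(\langle x_a,\theta\rangle)$. Normal arms with known variances, Bernoulli arms and Poisson arms all have this form.

There are finitely many answers. Answer $i$ is correct when $\theta\in G_i$, and its loss is a measurable function $\ell(i,\theta)\ge0$. The prior is $\Pi$. We assume the following.

- (i) Each $G_i$ is a nonempty finite union of closed convex polyhedra, $G_i\ne\mathbb R^d$, and $\bigcup_iG_i=\mathbb R^d$.
- (ii) The loss $\ell(i,\cdot)$ vanishes on $G_i$, is $\Pi$-integrable, and is at most $Ce^{C|\theta|}$ for some $C$. On each bounded set it is at least a positive multiple of $\operatorname{dist}(\theta,G_i)$.
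- (iii) $\Pi$ has a continuous positive density $p$ with $p(\theta)\le Ce^{-\kappa|\theta|}$ for some $C,\kappa>0$.

A policy samples arms one at a time, stops after $\tau$ samples, and returns an answer $\hat\imath$. It may use a random seed. We think of each arm as holding an infinite sequence of samples, revealed in order. Let $\mathcal F_t$ be generated by the seed and the first $t$ observations, so the decision taken after $t$ observations is $\mathcal F_t$-measurable. The vector of sample counts is $N_t$. The history is frozen after $\tau$.

We write $\mathbb P_\theta$ for the law given $\theta$, and $\mathbb P$ for the joint law when $\theta\sim\Pi$. The risk is
$$
r_c(\theta)=\mathbb E_\theta[c\tau+\ell(\hat\imath,\theta)].
$$
A policy is *Bayes-optimal* if it minimizes $\int r_c\,d\Pi$. With the notation $\nu(g)=\int g\,d\nu$, the Bellman equation is
$$
V(\nu)=\min\Big\{\min_i\nu(\ell(i,\cdot)),\ c+\min_a\mathbb E\,V(\nu^{a,Y})\Big\},
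$$
where $\nu^{a,Y}$ is the update of $\nu$ by a predictive sample $Y$ of arm $a$. Costs are nonnegative and the action set is finite, so an optimal policy exists (Bertsekas and Shreve, 1978, Chapter 9).

Call a parameter *regular* if it is interior to some $G_i$. In best-arm identification this means that the best arm is unique, while the other arms may tie. Fix a regular $\theta^*$ and write $\mathbb P_*=\mathbb P_{\theta^*}$. With $\eta_a=\langle x_a,\theta^*\rangle$, put
$$
u_a(\theta)=\langle x_a,\theta-\theta^*\rangle,\qquad
f_a(u)=b_a(\eta_a+u)-b_a(\eta_a)-u\,b_a'(\eta_a).
$$
Then $f_a(u_a(\theta))$ is the Kullback–Leibler divergence of arm $a$ from $\theta^*$ to $\theta$. For $n\in\mathbb R_+^k$, define
$$
I_i(n)=\inf_{\lambda\notin G_i}\sum_an_af_a(u_a(\lambda)),\qquad
\frac1{T^*}=\max_{\omega}\max_iI_i(\omega),\tag{1}
$$
where $\omega$ ranges over probability vectors. Let $W^*$ be the set of maximizing $\omega$. The number $T^*\in(0,\infty)$ is the characteristic time of Garivier and Kaufmann (2016), in the form given by Degenne and Koolen (2019) for several correct answers.

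Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the model, the loss, the prior and $\theta^*$. We assume that $c$ is small enough in terms of the same data. Balls $B(\lambda,r)$ are open and Euclidean. Convexity and the spanning assumption give
$$
f_a(u)\ge\kappa\min(u^2,|u|),\qquad \max_a|u_a(\theta)|\ge\kappa|\theta-\theta^*|.\tag{2}
$$

Consider the hyperplanes that define the sets $G_i$, together with $\{u_a=0\}$ for each $x_a\neq0$. We call the components of the complement of their union *cells*. Each cell is open and convex. It is either contained in or disjoint from each $G_i$, and it is contained in at least one of them.

**Lemma 1.** *For each $i$ there is a compact set $\Lambda_i$, covered by the closures of the cells disjoint from $G_i$, such that $I_i(n)=\min_{\lambda\in\Lambda_i}\sum_an_af_a(u_a(\lambda))$ for all $n\in\mathbb R^k_+$.*

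*Proof.* The complement of $G_i$ is open, so the cells it contains are dense in it. We may therefore take the infimum in (1) over their closures.

By the Minkowski–Weyl theorem, the closure of a cell is the sum of a polytope and its recession cone. Write a point of it accordingly as $q+v$. Each $u_a$ has constant sign on the cell, so $u_a(q)$ and $\langle x_a,v\rangle$ both weakly have that sign. Since $f_a$ is convex with its minimum at zero, $f_a(u_a(q+v))\ge f_a(u_a(q))$ for all $a$. Take $\Lambda_i$ to be the union of the polytopes. ∎

Thus $I_i$ is continuous, nondecreasing, positively homogeneous and superadditive. Fix one ball of radius at most one inside each cell. Fix $R$ so that $B(0,R)$ contains these balls, every $\Lambda_i$, and $\theta^*$.

## III. Structure of the Control Problem

Section III-A extracts inequalities from optimality. Section III-B shows how to turn them into statements about $\theta^*$. Unless stated otherwise, the policy is Bayes-optimal.

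### A. Optimality After Every History

The allocation rule cancels from the likelihood ratio, so the posterior is the same function of the data under every policy (see Peng et al., 2018, Theorem 1). Let $D_{a,t}$ be the sum of the observations of arm $a$ minus $N_{a,t}\mu_a(\theta^*)$. The log-likelihood ratio against $\theta^*$ and the posterior are
$$
h_t(\theta)=\sum_a\big[u_a(\theta)D_{a,t}-N_{a,t}f_a(u_a(\theta))\big],\qquad
\nu_t(d\theta)\propto e^{h_t(\theta)}\Pi(d\theta).\tag{3}
$$

A *trial* is a procedure that takes a bounded number of fresh samples and then accepts or rejects.

**Theorem 1.** *Fix $t$, an answer $j$, and a trial with expected sample size $M(\theta)$ and acceptance probability $\psi(\theta)$. Almost surely on $\{\tau\ge t\}$,*
$$
\mathbb E\Big[\psi(\theta)\Big(\tau-t+\frac{\ell(\hat\imath,\theta)}c\Big)\,\Big|\,\mathcal F_t\Big]
\le\nu_t(M)+\frac{\nu_t(\psi\,\ell(j,\cdot))}c.\tag{4}
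$$

*Proof.* Let $E\in\mathcal F_t$ be a subset of $\{\tau\ge t\}$. Modify the policy by running the trial at time $t$ on the event $E$. If the trial accepts, stop and answer $j$. Otherwise discard its data and resume the original policy.

Given $\theta$, the trial is independent of the original run. The Bayes risk therefore changes by
$$
\mathbb E\Big[\mathbf 1_E\Big\{cM(\theta)+\psi(\theta)\ell(j,\theta)-\psi(\theta)\big(c(\tau-t)+\ell(\hat\imath,\theta)\big)\Big\}\Big].
$$
All terms are integrable, and optimality makes this change nonnegative for every $E$. ∎

**Remark.** The laws $\mathbb P$ and $\mathbb P_*$ are equivalent on $\mathcal F_t$, so (4) also holds $\mathbb P_*$-almost surely. It holds simultaneously for countably many trials. We may therefore choose the trial and $j$ as functions of $N_t$ and of the decision at time $t$.

Our trials are built from the following test.

**Lemma 2.** *There is $\beta\in(0,1/2]$ with the following property. For $|\lambda|\le R$, $0<r\le1$ and $n\ge1$, there is a trial $\mathsf T(\lambda,r,n)$ that samples each arm $n$ times and whose acceptance probability $\varphi$ satisfies*
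$$
\begin{aligned}
\varphi(\theta)&\ge1-2ke^{-\beta nr^2}&&\text{if }|\theta-\lambda|\le\beta r,\\
\varphi(\theta)&\le e^{-\beta nr|\theta-\lambda|}&&\text{if }|\theta-\lambda|\ge r.
\end{aligned}\tag{5}
$$
*If $B(\lambda,r)\subset G_j$ and $n=\lceil2L/(\beta r^2)\rceil$, then*
$$
\varphi\ge\tfrac12\text{ on }B(\lambda,\beta r),\qquad \varphi\,\ell(j,\cdot)\le c\text{ everywhere}.\tag{6}
$$

*Proof.* Accept if the sample mean of each arm $a$ is within $\gamma r$ of $\mu_a(\lambda)$, where $\gamma$ is a small constant.

The bounds (2) hold with $\lambda$ in place of $\theta^*$, uniformly over $|\lambda|\le R$. Suppose $|\theta-\lambda|\ge r$. Then some arm has $|u|\ge\kappa|\theta-\lambda|$, where $u=\langle x_a,\theta-\lambda\rangle$. For $\gamma$ small enough, its divergence from $\lambda$ to $\theta$ is at least $2\gamma r|u|$. On acceptance, the likelihood ratio of $\theta$ to $\lambda$ for this arm's samples is at most $e^{-n\gamma r|u|}$. This gives the second line of (5).

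If $|\theta-\lambda|\le\beta r$ and $\beta$ is small, the means under $\theta$ and $\lambda$ differ by at most $\gamma r/2$. The first line follows from Chernoff's bound, because the functions $b_a''$ are bounded on compact sets.

The first claim in (6) follows from (5). For the second, the loss vanishes on $B(\lambda,r)$. Outside that ball,
$$
\varphi(\theta)\ell(j,\theta)\le Ce^{(C-2L/r)|\theta-\lambda|}\le Ce^{C-2L}\le c.\qquad∎
$$

The *pilot at radius $r$* is $\mathsf T(\theta^*,r,n_r)$ with $n_r=\lceil r^{-2}\log^2L\rceil$. Let $\varphi_r$ be its acceptance probability, and put $w_r=\varphi_r\mathbf 1_{B(\theta^*,r)}$. By (5),
$$
w_r\ge\tfrac12\text{ on }B(\theta^*,\beta r),\qquad \varphi_r\le w_r+1/L.\tag{7}
$$
Let $\mathbb Q_r$ be the law of the same policy when $\theta$ is drawn from the distribution proportional to $w_r\Pi$. Its expectation satisfies
$$
\mathbb E_r[X\mid\mathcal F_t]=\mathbb E[w_r(\theta)X\mid\mathcal F_t]/\nu_t(w_r).
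$$

**Theorem 2.** *Let $0<r\le1$.*

*(a) If $|\lambda|\le R$ and $B(\lambda,r)\subset G_j\setminus G_i$, then almost surely on $\{\tau<\infty,\ \hat\imath=i\}$,*
$$
\nu_\tau(B(\lambda,\beta r))\le CcL/r^3.\tag{8}
$$

*(b) Suppose a trial takes exactly $m$ samples and has acceptance probability $\chi\ge1-\eta$ on $B(\theta^*,r)$. Then almost surely on $\{\tau\ge t,\ \nu_t(\chi\,\ell(j,\cdot))\le c\}$,*
$$
(1-\eta)\,\mathbb E_r[\tau-t\mid\mathcal F_t]\le m+\frac{kn_r+m/L+1}{\nu_t(w_r)}.\tag{9}
$$

*Proof.* For (a), apply (4) on $\{\tau=t,\hat\imath=i\}$ with the test in (6). The right side is at most $CL/r^2$. By condition (ii), $\ell(i,\cdot)\ge\kappa r$ on $B(\lambda,\beta r)$. The left side is therefore at least $\kappa r\,\nu_t(B(\lambda,\beta r))/c$.

For (b), run the pilot, run the given trial only if the pilot accepts, and accept if both do. The combined trial has
$$
(1-\eta)w_r\le\psi\le\chi,\qquad M=kn_r+m\varphi_r\le kn_r+m/L+mw_r.
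$$
Substitute these bounds into (4) and divide by $\nu_t(w_r)$. ∎

**Remark.** A short pilot followed by verification is a classical way to construct efficient procedures (Kiefer and Sacks, 1963; Karnin, 2016). Here it serves as a deviation that the optimal policy has declined to make.

### B. From the Prior to a Fixed Parameter

The two lemmas below hold for every policy. We first record a standard lower bound on the marginal likelihood (compare Clarke and Barron, 1990). For $t\le n$ and $n\ge1$,
$$
\int_{B(\theta^*,n^{-1/2})}e^{h_t}\,d\Pi\ge\kappa n^{-d/2}.\tag{10}
$$
Indeed, $p\ge\kappa$ and $\sum_aN_{a,t}f_a(u_a)\le C$ on this ball. The linear part of $h_t$ has average zero over it, so Jensen's inequality gives (10).

**Lemma 3.** *Let $n\ge(\beta r)^{-2}$, and let $g_0,\dots,g_{n-1}$ be bounded, nonnegative and adapted. Suppose that $\mathbb E_r[\sum_{s\ge t}g_s\mid\mathcal F_t]\le\alpha$ on $\{g_t>0\}$ for each $t$. Then*
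$$
\mathbb P_*\Big(\sum_tg_t\ge y\Big)\le Cn^{d/2}e^{-y/(2\alpha)}.
$$

*Proof.* We use the moment argument of Khasminskii (1959). Let $X=\sum_tg_t$. Conditioning on the first $t$ with $g_t>0$ gives $\mathbb E_rX\le\alpha$. Also,
$$
X^m\le m!\sum_{t_1\le\dots\le t_m}g_{t_1}\cdots g_{t_m}.
$$
Conditioning on $\mathcal F_{t_{m-1}}$ bounds the innermost sum by $\alpha$. Repeating this gives $\mathbb E_rX^m\le m!\,\alpha^m$, so $\mathbb E_re^{X/(2\alpha)}\le2$.

On $\mathcal F_n$, (7) and (10) give
$$
\frac{d\mathbb Q_r}{d\mathbb P_*}=\frac{\Pi(w_re^{h_n})}{\Pi(w_r)}\ge\kappa n^{-d/2}.
$$
Markov's inequality completes the proof. ∎

To use (9), we must also control the posterior mass near $\theta^*$.

**Lemma 4.** *For $0<r\le1$ and $n,x\ge3$,*
$$
\mathbb P_*\Big(\min_{t\le n}\nu_t(B(\theta^*,r))\le\frac{r^d}x\Big)
\le\frac{C(\log n)^k(\log x)^{2k}}x\,e^{-\kappa\sqrt{r\log x}}.
$$

*Proof.* We may assume that $x$ exceeds a large constant. Let $H_t=\sup h_t\ge0$. The function $h_t$ is concave and vanishes at $\theta^*$. For $0<s\le1$ we thus have $h_t(\theta^*+sv)\ge s\,h_t(\theta^*+v)$, and hence
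$$
h_t(\theta^*+v)\le h_t(\theta^*+sv)+(1-s)H_t.
$$
Take $s=r/q$ for an integer $q\ge1$ and integrate over $|v|<q$. This gives
$$
\int_{B(\theta^*,q)}e^{h_t}d\theta\le(q/r)^de^{(1-r/q)H_t}\int_{B(\theta^*,r)}e^{h_t}d\theta.
$$
We have $p\le Ce^{-\kappa q}$ on the shell $q-1\le|\theta-\theta^*|<q$, and $p\ge\kappa$ on $B(\theta^*,r)$. Summing over shells yields
$$
\frac{r^d}{\nu_t(B(\theta^*,r))}\le Ce^{H_t}\sum_{q\ge1}q^de^{-\kappa q-rH_t/q}\le Ce^{H_t-\kappa'\sqrt{rH_t}},
$$
where we used $\kappa q/2+rH_t/q\ge\sqrt{2\kappa rH_t}$. On the event in the lemma, it follows that
$$
\max_{t\le n}H_t\ge y:=\log x+\kappa\sqrt{r\log x}-C.
$$

Let $D_a(m)$ be the centered sum of the first $m$ samples of arm $a$, and put
$$
Z_a=\max_{1\le m\le n}\sup_u\,[uD_a(m)-mf_a(u)].
$$
These variables are independent under $\mathbb P_*$, and $H_t\le\sum_aZ_a$ for $t\le n$.

We bound their tails by peeling, as in Garivier and Cappé (2011). For $z\ge2$, split $\{1,\dots,n\}$ into at most $1+z\log n$ blocks. In a block with largest element $m_1$, we require every $m$ to be at least $(1-1/z)m_1$.

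Suppose $uD_a(m)-mf_a(u)>z$ for some $u>0$ and some $m$ in the block. Then the maximum of $D_a(m)/m$ over the block exceeds $(z/m_1+f_a(u))/u$. As $u$ varies, these last events are nested. On each of them the martingale $e^{uD_a(m)-mf_a(u)}$ exceeds $e^{z-1}$ at some time. Their union therefore has probability at most $e^{1-z}$, by the maximal inequality. The case $u<0$ is symmetric, so
$$
\mathbb P_*(Z_a>z)\le Cz\,e^{-z}\log n.
$$
Integration gives $\mathbb E_*e^{(1-1/y)Z_a}\le Cy^2\log n$. By independence,
$$
\mathbb P_*\Big(\sum_aZ_a\ge y\Big)\le e^{1-y}(Cy^2\log n)^k,
$$
which is the stated bound. ∎

## IV. Analysis of the Optimal Policy

Section IV-A bounds the error probability and the far tail of the sample size. Section IV-B finds the sample size and the allocation, and shows that the resulting risk is optimal.

### A. Stopping and Selection

**Theorem 3.** *At every regular $\theta^*$, every Bayes-optimal policy satisfies*
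$$
\mathbb P_*(\tau>n)\le Cn^{-1}e^{-\kappa\sqrt{\log n}}\quad\text{for }n\ge L\log^3L,\tag{11}
$$
*and*
$$
\mathbb P_*(\theta^*\notin G_{\hat\imath})\le c\,e^{-\kappa\sqrt L}.\tag{12}
$$

*Proof.* Choose $j$ and $r_0\le1$ so that $B(\theta^*,r_0)$ lies in $G_j$ and misses every $G_i$ that does not contain $\theta^*$. Put $r=\beta r_0$. Apply (9) with $\eta=1/2$ to the test in (6) with center $\theta^*$ and radius $r_0$. This gives
$$
\mathbb E_r[\tau-t\mid\mathcal F_t]\le C\Big(L+\frac{\log^2L}{\nu_t(w_r)}\Big)\quad\text{on }\{\tau\ge t\}.
$$

For $t<n$, let $g_t$ indicate the event $\{\tau>t,\ \nu_t(w_r)\ge(\log n)^4/n\}$. Since $n\ge L\log^3L$, Lemma 3 applies with $\alpha=Cn/\log^2n$. Hence
$$
\mathbb P_*\Big(\sum_{t<n}g_t=n\Big)\le Cn^{d/2}e^{-\kappa\log^2n}.
$$
If $\tau>n$ and this sum is less than $n$, then (7) gives $\nu_t(B(\theta^*,\beta r))\le2(\log n)^4/n$ for some $t<n$. By Lemma 4, this has probability at most $C(\log n)^{3k+4}n^{-1}e^{-\kappa\sqrt{\log n}}$. Reducing $\kappa$ proves (11).

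If the answer is wrong, (8) gives $\nu_\tau(B(\theta^*,\beta r_0))\le CcL$. Apply (11) and Lemma 4 with $n=\lceil c^{-2}\rceil$. The error probability is at most $Cc^2+CL^{3k+1}c\,e^{-\kappa\sqrt L}$. Reducing $\kappa$ again proves (12). ∎

### B. Sample Size and Allocation

**Theorem 4.** *At every regular $\theta^*$, every Bayes-optimal policy satisfies*
$$
\big|\mathbb E_*\tau-T^*L\big|\le CL^{1-1/(d+4)}(\log L)^{3k+5}.\tag{13}
$$
*Moreover, $\tau/L\to T^*$ and $\operatorname{dist}(N_\tau/\tau,W^*)\to0$ in $\mathbb P_*$-probability as $c\to0$.*

*Proof.* For $n\in\mathbb R_+^k$, define
$$
\Phi(n)=\min\Big\{|m|_1:\ m\in\mathbb R_+^k,\ \max_iI_i(n+m)\ge L\Big\},\qquad \Psi(n)=|n|_1+\Phi(n).
$$
Thus $\Psi(n)$ is the smallest total of a sufficiently informative allocation that dominates $n$. It is nondecreasing, and its increments measure wasted samples. Also $\Psi(0)=T^*L$ and $0\le\Phi\le T^*L$.

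Set
$$
\rho=L^{-1/(d+4)},\qquad A=\rho L,\qquad \bar t=\lceil2T^*L\rceil,\qquad w=w_\rho.
$$
Recall that $D_a(m)$ is centered at $m\mu_a(\theta^*)$. There is a constant $C_1$ such that $\bar D=C_1A$ satisfies
$$
\mathbb P_\theta\Big(\max_a\max_{m\le2\bar t}|D_a(m)|>\bar D\Big)\le L^{-2}\quad\text{for all }\theta\in B(\theta^*,\rho).\tag{14}
$$
To see this, note that the drift is at most $C\rho L$. By the maximal form of Chernoff's bound, the fluctuations exceed $A$ with probability at most $2ke^{-\kappa\rho^2L}$.

Call a time $t$ *good* if
$$
t<\tau\wedge\bar t,\qquad \max_a|D_{a,t}|\le\bar D,\qquad \nu_t(w)\ge n_\rho/A.
$$

*Step 1: the remaining sample size.* We claim that at a good time,
$$
\mathbb E_\rho[\tau-t\mid\mathcal F_t]\le\Phi(N_t)+CA.\tag{15}
$$
Choose $j$ and $m$ with $|m|_1=\Phi(N_t)$ and $I_j(N_t+m)\ge L$. Consider the trial that takes $m_a'=\lceil m_a+C_2A\rceil$ samples from each arm $a$, with $C_2$ to be chosen. It accepts if all the sums, centered under $\theta^*$, have absolute value at most $\bar D$.

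For small $c$ we have $m_a'\le2\bar t$. By (14), the acceptance probability $\chi$ is at least $1-L^{-2}$ on $B(\theta^*,\rho)$. A change of measure from $\theta^*$ gives
$$
\chi(\theta)\le\exp\sum_a\big[\bar D|u_a(\theta)|-m_a'f_a(u_a(\theta))\big].
$$

Since $I_j$ is not identically zero, $\theta^*$ is interior to $G_j$. Every $\theta\notin G_j$ thus has $|\theta-\theta^*|\ge\kappa$, and (2) gives $\sum_af_a(u_a(\theta))\ge\kappa|\theta-\theta^*|$. Combining the last display with (3), we get, for such $\theta$,
$$
\chi(\theta)e^{h_t(\theta)}
\le\exp\big\{-I_j(N_t+m)+(C\bar D-\kappa C_2A)|\theta-\theta^*|\big\}
\le c\,e^{-A|\theta-\theta^*|},
$$
once $C_2$ is a large enough constant. By condition (ii) and (10),
$$
\nu_t(\chi\,\ell(j,\cdot))\le C\bar t^{\,d/2}c\,e^{-\kappa A}\le c.
$$
Now apply (9) with $\eta=L^{-2}$. The trial takes at most $\Phi(N_t)+CA$ samples, and the last term in (9) is at most $CA$ at a good time. This proves (15).

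*Step 2: the information at stopping.* Suppose that
$$
\tau\le2\bar t,\qquad \max_a|D_{a,\tau}|\le2\bar D,\qquad \nu_\tau(w)\ge L^{-3}.\tag{16}
$$
We claim that, almost surely on this event,
$$
I_{\hat\imath}(N_\tau)\ge L-CA,\qquad \Phi(N_\tau)\le CA.\tag{17}
$$

Take a minimizer $\lambda\in\Lambda_{\hat\imath}$ for $I_{\hat\imath}(N_\tau)$. By Lemma 1, it lies in the closure of a cell contained in $G_j\setminus G_{\hat\imath}$ for some $j$. Let $B(z,r_1)$ be the fixed ball in this cell, and put $\lambda'=\lambda+(z-\lambda)/L$. By convexity, the cell contains $B(\lambda',r_1/L)$. For $B'=B(\lambda',\beta r_1/L)$, inequality (8) gives $\nu_\tau(B')\le CcL^4$.

All points of $B'$ are within $C/L$ of $\lambda$. By (3) and (16), $h_\tau\ge-I_{\hat\imath}(N_\tau)-CA$ on $B'$, while $h_\tau\le CA$ on the support of $w$. Therefore
$$
CcL^7\ge\frac{\nu_\tau(B')}{\nu_\tau(w)}\ge\kappa L^{-d}e^{-I_{\hat\imath}(N_\tau)-CA}.
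$$
Since $A\ge\log L$, the first claim in (17) follows.

In particular, $I_{\hat\imath}$ is not identically zero. There are finitely many answers, so $I_{\hat\imath}(\omega)\ge\kappa$ for some probability vector $\omega$. By superadditivity, adding $CA\omega$ to $N_\tau$ raises $I_{\hat\imath}$ to at least $L$. This proves the second claim.

*Step 3: concentration of the waste.* For $t<\bar t$, let
$$
g_t=\mathbf 1\{t\text{ is good}\}\,\big(\Psi(N_{t+1})-\Psi(N_t)\big).
$$
This is nonnegative and $\mathcal F_t$-measurable.

If $\tau\le2\bar t$, then $\Psi(N_{\tau\wedge\bar t})\le\tau+\Phi(N_\tau)$. If $\tau>2\bar t$, then $\Psi(N_{\bar t})\le\bar t+T^*L\le\tau$. At a good time $t$, we therefore have
$$
\sum_{s\ge t}g_s\le\Psi(N_{\tau\wedge\bar t})-\Psi(N_t)
\le\big[\tau-t-\Phi(N_t)\big]+\Phi(N_\tau)\mathbf 1\{\tau\le2\bar t\}.\tag{18}
$$
By (15), the bracket has conditional $\mathbb Q_\rho$-expectation at most $CA$.

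For the last term, we bound the chance that (16) fails while $\tau\le2\bar t$. Under $\mathbb Q_\rho$ we have $\theta\in B(\theta^*,\rho)$. Applying (14) to the samples not yet revealed at time $t$, the second condition in (16) fails with conditional probability at most $L^{-2}$. For the third condition, since $\nu_t(w)\ge1/L$,
$$
\mathbb Q_\rho\big(\nu_\tau(w)<L^{-3}\mid\mathcal F_t\big)
=\frac{\mathbb E[\nu_\tau(w)\mathbf 1\{\nu_\tau(w)<L^{-3}\}\mid\mathcal F_t]}{\nu_t(w)}\le L^{-2}.
$$
By (17) and $\Phi\le T^*L$, the last term of (18) also has conditional expectation at most $CA$.

Lemma 3 now applies with $n=\bar t$ and $\alpha=CA$. It gives
$$
\mathbb P_*\Big(\sum_tg_t\ge A\log^2L\Big)\le CL^{d/2}e^{-\kappa\log^2L}\le L^{-2}.\tag{19}
$$

*Step 4: conclusion.* Let $E$ be the event on which $\sum_tg_t<A\log^2L$ and, for all $t\le2\bar t$, both $\max_a|D_{a,t}|\le\bar D$ and $\nu_t(w)\ge n_\rho/A$. Apply Lemma 4 with radius $\beta\rho$ and
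$$
x=\frac{(\beta\rho)^dA}{2n_\rho}\asymp\frac{\rho^{d+3}L}{\log^2L}=\frac1{\rho\log^2L}.
$$
Together with (7), (14) and (19), this gives
$$
\mathbb P_*(E^c)\le C\rho(\log L)^{3k+2}.\tag{20}
$$

On $E$, every $t<\tau\wedge\bar t$ is good. Hence
$$
\tau\wedge\bar t\le\Psi(N_{\tau\wedge\bar t})=T^*L+\sum_tg_t<T^*L+A\log^2L<\bar t.
$$
So $\tau<\bar t$, and (16) holds. By (17) and (1), on $E$ we have
$$
L-CA\le I_{\hat\imath}(N_\tau)\le\frac{\tau}{T^*}\le L+CA\log^2L.\tag{21}
$$
Thus $\tau/L\to T^*$ and $\max_iI_i(N_\tau/\tau)\to1/T^*$ in probability. Continuity of the $I_i$ and compactness of the simplex give the claim about $W^*$.

The lower bound in (13) follows from (20) and (21). For the upper bound, let $n_1=\lceil L\log^3L\rceil$. Then
$$
\mathbb E_*\tau\le T^*L+A\log^2L+n_1\mathbb P_*(E^c)+\sum_{n\ge n_1}\mathbb P_*(\tau>n).
$$
The third term is at most $CA(\log L)^{3k+5}$ by (20), and the series is bounded by (11). ∎

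The next theorem shows that the constant cannot be improved. Its lower bound is the usual change-of-measure argument (Chernoff, 1959; Degenne and Koolen, 2019). We include it because the competing policies need only pointwise guarantees.

**Theorem 5.** *Consider any family of policies, indexed by $c$, with $r_c(\lambda)=O(c^{1-\gamma})$ for every regular $\lambda$ and every $\gamma>0$. Then at every regular $\theta^*$,*
$$
\liminf_{c\to0}\frac{r_c(\theta^*)}{c\log(1/c)}\ge T^*.
$$
*Bayes-optimal policies form such a family, and for them the ratio converges to $T^*$.*

*Proof.* Fix $\gamma\in(0,1/3)$. By Lemma 1, for each $i$ there is a finite set $\Lambda_i'$ of points in cells disjoint from $G_i$ such that
$$
\min_{\lambda\in\Lambda_i'}\sum_an_af_a(u_a(\lambda))\le(1+\gamma)|n|_1/T^*\quad\text{for all }n\in\mathbb R^k_+.
$$
These points are regular, and answer $i$ has positive loss at each of them. Hence $\mathbb P_\lambda(\hat\imath=i)=O(c^{1-\gamma})$ for $\lambda\in\Lambda_i'$.

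Consider the event
$$
\Big\{\tau\le(1-3\gamma)T^*L,\ \hat\imath=i,\ \max_a|D_{a,\tau}|\le L^{2/3}\Big\}.
$$
On it, some $\lambda\in\Lambda_i'$ has $h_\tau(\lambda)\ge-(1-2\gamma)L-O(L^{2/3})$. Its $\mathbb P_*$-probability is therefore at most
$$
e^{(1-2\gamma)L+O(L^{2/3})}\sum_{\lambda\in\Lambda_i'}\mathbb P_\lambda(\hat\imath=i)\to0.
$$
By Kolmogorov's inequality, the centered sums stay within $L^{2/3}$ for the first $T^*L$ samples with probability tending to one. Thus $\mathbb P_*(\tau\le(1-3\gamma)T^*L)\to0$, and letting $\gamma\to0$ proves the lower bound. The last assertion follows from (12) and (13). ∎

**Remark.** Optimality was used only through (4). Suppose a policy's conditional remaining risk is within $Kc$ of $V(\nu_t)$ after every history, for a constant $K$. Then (4) holds with $K$ added on the right. This term is absorbed in the constants wherever (8) and (9) are used, so Theorems 3–5 also hold for such approximate solutions.

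## V. Fixed Confidence for Normal Distributions

Jang et al. (2024) study the constrained problem
$$
S(\delta)=\inf\big\{\mathbb E\tau:\ \mathbb P(\theta\notin G_{\hat\imath})\le\delta\big\},\tag{22}
$$
in which both the sample size and the error are averaged over the prior. For normal best-arm identification, they show that $S(\delta)$ has order $1/\delta$ up to logarithmic factors. We determine what a minimizer does at a fixed parameter.

Minimizers exist by weak compactness. Describe a policy by the probabilities of its finite action sequences as functions of the observations. These bounded functions obey linear consistency constraints and form a weak-$*$ compact set. Both quantities in (22) are sums of nonnegative continuous linear functionals, so they are lower semicontinuous.

**Theorem 6.** *Suppose that the arms are normal and the sets $G_i$ have disjoint interiors. At every regular $\theta^*$, every minimizer of (22) satisfies, as $\delta\to0$,*
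$$
\mathbb E_*\tau=(2+o(1))\,T^*\log(1/\delta),\qquad \mathbb P_*(\theta^*\notin G_{\hat\imath})=o(\delta^2).
$$
*Its sampling proportions approach $W^*$ in probability.*

*Proof.* We first check that, in the present generality,
$$
\kappa/\delta\le S(\delta)\le C\log(1/\delta)/\delta\quad\text{for small }\delta.\tag{23}
$$

Each cell has exactly one correct answer, and by condition (i) these answers are not all the same. So two cells with different answers share a facet. Fix a ball centered on that facet that meets no other hyperplane. Let $U$ be the part of the ball on one side of the facet and within distance $s$ of it. For $\theta\in U$, let $\theta'$ be its reflection in the facet.

Write $e(\theta)$ for the error probability of a feasible policy. The volume of $U$ is at least $\kappa s$, and $\int_U(e(\theta)+e(\theta'))\,d\theta\le C\delta$. Take $s$ to be a large constant multiple of $\delta$. Then $e(\theta)+e(\theta')\le1/2$ on at least half of $U$.

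At such $\theta$, if $\mathbb E_\theta\tau<\infty$, the laws of the run under $\theta$ and $\theta'$ are at total variation distance at least $1/2$. Their divergence is at most $Cs^2\mathbb E_\theta\tau$, so Pinsker's inequality gives $\mathbb E_\theta\tau\ge\kappa/s^2$. Integrating proves the lower bound in (23).

For the upper bound, let $\mathcal H$ be the union of the hyperplanes. By condition (iii), $\Pi(\operatorname{dist}(\theta,\mathcal H)\le s)\le Cs$. At stage $m=0,1,\dots,\bar m$, take $\lceil C4^m\log(1/\delta)\rceil$ fresh samples of each arm. The least-squares estimate $\hat\theta_m$ is then within $2^{-m}$ of $\theta$ with probability at least $1-\delta^2$. Stop when $\operatorname{dist}(\hat\theta_m,\mathcal H)>2^{-m}$ or $m=\bar m$, and return an answer that is correct for $\hat\theta_m$.

The error probability is at most $(\bar m+1)\delta^2+C2^{-\bar m}$. This is at most $\delta$ when $2^{-\bar m}$ is a small enough constant multiple of $\delta$. Stage $m+1$ is reached with probability at most $C2^{-m}+\delta^2$. Summing the expected costs of the stages proves (23).

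Mixing policies shows that $S$ is convex, and it is nonincreasing. Let $-q$ be a subgradient at $\delta$, and put $\delta'=\delta\log^2(1/\delta)$. By convexity and (23),
$$
\frac{\kappa}{\delta^2\log^2(1/\delta)}\le\frac{S(\delta)-S(\delta')}{\delta'}\le q\le\frac{S(\delta/2)}{\delta/2}\le\frac{C\log(1/\delta)}{\delta^2}.
$$
Put $c=1/q$. Any policy with average error probability $e$ has $\mathbb E\tau\ge S(e)\ge S(\delta)-q(e-\delta)$. Equivalently,
$$
c\,\mathbb E\tau+e\ge cS(\delta)+\delta.
$$
A minimizer of (22) is therefore Bayes-optimal for the zero-one loss and this value of $c$. Since $L=2\log(1/\delta)+O(\log\log(1/\delta))$, Theorems 3 and 4 give the result. ∎

**Remark.** An asymptotically optimal frequentist $\delta$-correct procedure takes $(1+o(1))T^*\log(1/\delta)$ samples. The minimizer of (22) takes twice as many at every regular parameter. The lower bound in (23) comes from near-ties, where a small increase in error saves many samples. It is therefore worth driving the error elsewhere far below $\delta$.

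## VI. Examples

*Example 1: Normal Arms.* Take $d=k$, let $x_a$ be the coordinate vectors, and let $G_i=\{\theta:\theta_i\ge\theta_j\text{ for all }j\}$. Any nondegenerate normal prior satisfies condition (iii), whether or not it is correlated. Both the zero-one loss and the opportunity cost $\max_j\theta_j-\theta_i$ satisfy condition (ii).

Here $W^*$ is the single allocation of Glynn and Juneja (2004), so the Bayes-optimal proportions converge to it. With unit variances and $\theta^*=(\Delta,0,\dots,0)$ for $\Delta>0$, formula (1) gives
$$
T^*=\frac{2(1+\sqrt{k-1})^2}{\Delta^2},\qquad \omega_1^*=\frac1{1+\sqrt{k-1}}.
$$
For ten arms, the policy asymptotically takes $32\Delta^{-2}\log(1/c)$ samples and gives a quarter of them to the best arm.

*Example 2: Bernoulli and Poisson Arms.* Let $\theta_a$ be the log-odds of a Bernoulli arm or the log-mean of a Poisson arm. Independent beta or gamma priors on the means have exponential tails in these coordinates, so condition (iii) holds. Finding the best arm, the best $m$ arms, or all arms above a threshold gives polyhedral regions. Theorems 3–5 apply to each of these problems.

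*Example 3: Linear Bandits with a Tolerance.* For $J\ge2$ distinct vectors $z_1,\dots,z_J$ and $\epsilon\ge0$, let
$$
G_i=\{\theta:\langle z_i,\theta\rangle\ge\max_j\langle z_j,\theta\rangle-\epsilon\},
$$
and use the zero-one loss. If $\epsilon>0$, every parameter is regular, so Theorems 3–5 hold on all of $\mathbb R^d$. With several correct answers, $W^*$ need not be convex, which led Degenne and Koolen (2019) to modify Track-and-Stop. The Bayes-optimal policy attains their constant without modification.

## VII. Conclusion

We have shown that the exact Bayes policy for pure exploration with a sampling cost has asymptotically optimal frequentist risk at every regular parameter, and that its sampling proportions approach the optimal set. This contrasts with its known failure under a fixed budget. For normal arms with a unique correct answer, a Bayesian error constraint leads to twice the frequentist sample size.

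Our guarantees are pointwise. The constants depend on $\theta^*$, and we do not claim that the policy is uniformly $\delta$-correct or that the remainder in (13) is sharp. The true second-order term, bounds that are uniform as the gaps shrink, and extensions to non-polyhedral questions remain open.
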